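# LOWER BOUNDS FOR SMOOTH PRE-INVEX MINIMISATION AND NIKODYM SETS

Claude

*Autonomous unpublished manuscript*

For a regular pre-invex function, a first-order condition characterises the global minima. We determine bounds for the number of local queries needed to find an approximate minimum when the kernel is unknown. Consider regular, pre-invex, $L$-Lipschitz functions of oscillation at most $1$ on the unit ball of $\mathbb R^d$, where $d\ge4$ and $L\ge16$, and fix an accuracy $\theta\le1/40$. The deterministic cost lies between $L^{d-3}$ and $L^{d-1}$, up to constants depending on $d$ and $\theta$. The randomised cost is at least $(a\log L)^{d-3}$, with $a>0$ absolute. Up to logarithmic factors, it lies between the reciprocals of the least volumes of $1/L$-neighbourhoods of Nikodym sets in dimensions $d-2$ and $d$. Hence it is $L^{o(1)}$ in every dimension if and only if the Nikodym conjecture, in a uniform Minkowski form, holds in every dimension. All the lower bounds hold for $C^\infty$ functions.

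## 1. INTRODUCTION

Pre-invexity [15] is used in place of convexity to make necessary optimality conditions sufficient. Coladas, Li and Wang [3] proved that, for a regular cone-pre-invex function on a convex set, a condition on scalarised Clarke subdifferentials characterises the weak minima. They also treated minima, strong minima and proper minima. One would like to improve these results to effective ones, in which a point nearly satisfying the condition is found from local information. This paper shows how far that is possible.

For a convex function of oscillation at most $1$ on a ball in $\mathbb R^d$, accuracy $\theta$ can be reached with $O(d\log(1/\theta))$ queries, whatever the Lipschitz constant [10]. A pre-invex function with a unique minimiser is star-convex. For star-convex functions on $\mathbb R^d$, Lee and Valiant [8] gave a randomised polynomial method which needs no Lipschitz bound, and showed that deterministic methods can fail without such a bound.

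On the negative side, Kornowski and Shamir [7] proved that exponentially many queries in $d$ are needed to approach an approximately stationary point of a general Lipschitz function; see [14] for regular functions. They hide a descending channel which starts at a point that the method cannot locate. We borrow both of these devices. Pre-invexity is a much stronger constraint on such a construction, because *every* point must have its own straight descending segment to a minimiser.

The far ends of these segments form a Nikodym set. Conversely, we show that a Nikodym set can be turned into a smooth pre-invex function in two more dimensions, whose descending segments are invisible outside a neighbourhood of a cone built from the set. For $d\ge4$ and fixed $\theta\le1/40$ this has three consequences.

1. No number of queries independent of the Lipschitz constant $L$ is enough, even for randomised methods and $C^\infty$ functions.
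2. Deterministic methods need order $L^{d-3}$ queries, against order $L^d$ for a grid search.
3. The randomised cost is governed by the Nikodym problem, and uniform random sampling gives the corresponding upper bound.

We know of no earlier published results of this kind for pre-invex functions. Besicovitch's compression was used in [2] to prove a logarithmic lower bound for log-concave sampling in the plane. Our explicit sets adapt the digit constructions of Sawyer [12] and Keich [6]. Logarithmic compression rates in higher dimensions are obtained in [1] and [5], and we do not claim the rate itself as new. We need a version for cones with constants uniform in the dimension.

Section 2 contains the definitions and four lemmas. The smooth functions are constructed in Section 3. Deterministic and randomised methods are treated in Sections 4 and 5, and Section 6 returns to the vector problem of [3].

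## 2. PRELIMINARIES

We write $B^k$ for the closed Euclidean unit ball of $\mathbb R^k$, and $B=B^d$. For a set $E$, let $E_\delta=\{x:\operatorname{dist}(x,E)<\delta\}$. Regularity is meant in the sense of Clarke; every $C^1$ function is regular.

**DEFINITION 2.1:** [15] A real function $f$ is pre-invex on $\Omega$ if there is a kernel $\eta$ such that, for all $x,y\in\Omega$ and $\lambda\in[0,1]$, we have $x+\lambda\eta(y,x)\in\Omega$ and
$$f(x+\lambda\eta(y,x))\le(1-\lambda)f(x)+\lambda f(y).$$

Given points $x$ and $z$, we put $x_\lambda=(1-\lambda)x+\lambda z$.

**LEMMA 2.1.** *Let $\Omega$ be convex and $\min_\Omega f=0$. Then $f$ is pre-invex on $\Omega$ if and only if for each $x\in\Omega$ there is a $z=z(x)\in\Omega$ with*
$$f(x_\lambda)\le(1-\lambda)f(x),\qquad\forall\lambda\in[0,1].\tag{2.1}$$

**PROOF:** Given $\eta$, take $z=x+\eta(y,x)$ with $y$ a minimiser. Given $z(\cdot)$, take $\eta(y,x)=z(x)-x$. □

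**DEFINITION 2.2:** Let $\mathcal F_d(L)$ consist of the locally Lipschitz regular functions $f:\mathbb R^d\to\mathbb R$ which are pre-invex and $L$-Lipschitz on $B$ and satisfy $\max_Bf-\min_Bf\le1$. For $0<\theta<1$, a point $x\in B$ is a *$\theta$-solution* if $f(x)\le\min_Bf+\theta$.

A *method* adaptively queries points of $B$ and receives the germ of $f$ at each of them. It is not given a kernel. It *succeeds* if one of its queries is a $\theta$-solution. Let $D_d(L,\theta)$ be the least number of queries with which a deterministic method succeeds on every $f\in\mathcal F_d(L)$. Let $R_d(L,\theta)$ be the least number with which a randomised method succeeds on every such $f$ with probability at least $1/2$.

Thus the lower bounds allow derivatives of all orders. The upper bounds will use non-adaptive queries, so function values suffice to select a solution.

Throughout, $\gamma=1/100$. We call $V:\mathbb R^d\to\mathbb R$ an *almost norm with centre $c$* if $|c|\le\gamma$, $V(c)=0$, $V$ is $C^\infty$ away from $c$, and $V-|\cdot-c|$ is $\gamma$-Lipschitz. The next lemma is a variant of the first step in [7].

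**LEMMA 2.2.** *For each $T\ge1$ there are $r>0$ and a random almost norm $V$, taking finitely many values, with the following property. A deterministic method which queries $T$ germs of $V$ keeps all its queries at distance greater than $r$ from the centre with probability at least $7/8$.*

**PROOF:** Put $\gamma_0=\gamma/20$, $M=8T$, $c_0=0$ and $r_0=1$. Let $e_1$ be a unit vector, let $i_1,\dots,i_T$ be independent and uniform in $\{1,\dots,M\}$, and set
$$r_{j+1}=\frac{\gamma_0r_j}{3M},\qquad c_{j+1}=c_j+3i_{j+1}r_{j+1}e_1,\qquad c=c_T,\qquad r=r_T.$$
Let $B_j$ be the closed ball with centre $c_j$ and radius $r_j$. Then $|c_{j+1}-c_j|\le\gamma_0r_j$ and $|c-c_j|\le2\gamma_0r_j$, and $B_{j+1}$ lies in the concentric half of $B_j$.

Choose a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$, with $|\chi'|\le3$. Define
$$V(x)=|x|+\sum_{j=0}^{T-1}\chi_j(x)\big(|x-c_{j+1}|-|x-c_j|\big),\qquad\chi_j(x)=\chi(|x-c_j|/r_j).$$
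The singularities at $c_0,\dots,c_{T-1}$ cancel. We have $V=|x|$ outside $B_0$, $V=|x-c|$ on $B_T$, and
$$V=(1-\chi_j)|x-c_j|+\chi_j|x-c_{j+1}|\quad\text{on }B_j\setminus B_{j+1}.$$
Where $|x-c_j|\ge r_j/2$, the gradients of $|x-c_j|$ and $|x-c|$ differ by at most $2|c-c_j|/|x-c_j|\le8\gamma_0$. Differentiating $\chi_j$ contributes at most $3\gamma_0$. Hence $V$ is an almost norm.

Outside $B_j$, the function $V$ depends only on $c_0,\dots,c_j$. If the first $j-1$ queries avoid $B_{j-1}$, the $j$th query is therefore determined by $c_0,\dots,c_{j-1}$. The $M$ possible balls $B_j$ are disjoint, so this query lies in $B_j$ with probability at most $1/M$. Summing over $j$ completes the proof. □

**DEFINITION 2.3:** Let $k\ge2$ and $\rho\ge1$. A set $E\subset\rho B^k$ is a *$\rho$-Nikodym set* if every point of $B^k$ lies on a line containing a unit segment of $E$. Put
$$\nu_k(\delta,\rho)=\inf\{\operatorname{vol}E_\delta:\ E\text{ is a }\rho\text{-Nikodym set in }\mathbb R^k\}.$$
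By the *Nikodym conjecture in $\mathbb R^k$* we mean its uniform Minkowski form: $\nu_k(\delta,\rho)=\delta^{o(1)}$ as $\delta\to0$, for every $\rho$.

See [9] for background. The conjecture holds for $k=2$ [4]. It follows from the Kakeya maximal conjecture [13], a proof of which for $k=3$ is announced in [11]. None of our proofs uses these facts.

If $Z$ is a maximal $\delta$-separated subset of a bounded set $E\subset\mathbb R^k$, then $\operatorname{vol}E_{s\delta}$ is comparable to $\delta^k\#Z$ for each fixed $s\ge1$. In particular, multiplying $\delta$ by a constant changes $\nu_k$ by at most a constant factor.

A *cone* will mean a set closed under multiplication by all real numbers, except in Section 6.

**DEFINITION 2.4:** A cone $C\subset\mathbb R^n$ *serves* $y\ne0$ if there is a unit vector $u\perp y$ such that
$$\alpha y/|y|+\beta u\in C\quad\text{whenever }|\alpha|\le|\beta|.$$
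It is a *Nikodym cone* if it serves every $y\ne0$. Let $\mu_n(\delta)$ be the infimum of $\operatorname{vol}(C_\delta\cap B^n)/\operatorname{vol}B^n$ over all Nikodym cones.

Orthogonal projection onto the lines of $C$ shows that $C_\delta\cap B^n\subset(C\cap B^n)_\delta$.

**LEMMA 2.3.** *Let $S:\mathbb R^2\to\mathbb R^{n-2}$ be linear with $\|S\|\le1/10$. Suppose that a cone $C$ contains all points $(\alpha,\beta,S(\alpha,\beta))$ with $|\alpha|\le2|\beta|$. Then $C$ serves every nonzero point of the graph of $S$ with $|\beta|\le|\alpha|/6$.*

**PROOF:** Such a point $y$ makes an angle less than $15^\circ$ with the first coordinate axis. A point of the graph with $|\alpha|>2|\beta|$ makes an angle less than $30^\circ$ with that axis. So every point of the graph making an angle of at least $45^\circ$ with $\mathbb Ry$ lies in $C$. Take $u$ in the graph. □

**LEMMA 2.4.** *Let $U$ be a subset of the unit sphere of $\mathbb R^n$ of normalised measure at least $p>0$, and let $0<s\le1$. If a cone serves every unit vector within distance $s$ of $U$, then a union of at most $2n\log(3/s)/p$ rotated copies of it is a Nikodym cone.*

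**PROOF:** The sphere has an $s$-net with at most $(3/s)^n$ points. The probability that $M$ independent random rotations of $U$ fail to cover this net is at most $(3/s)^ne^{-Mp}$. This is less than $1$ when $M>n\log(3/s)/p$. □

## 3. SMOOTH PRE-INVEX FUNCTIONS

All our lower bounds come from the following construction. For a unit vector $e$, let $P$ denote the orthogonal projection onto $e^\perp$.

**THEOREM 3.1.** *Let $d\ge3$, $r>0$ and $0<\delta\le1$. Let $V$ be an almost norm with centre $c$, let $e$ be a unit vector, and let $C$ be a Nikodym cone in $e^\perp$. Then there is a $C^\infty$ function $f\in\mathcal F_d(4/\delta)$ with $\min_Bf=0$ which agrees with*
$$f_0=V/2+1/40$$
*in a neighbourhood of every point $x$ satisfying*
$$|x-c|\ge r,\qquad\operatorname{dist}(P(x-c),C)\ge\delta|x-c|.\tag{3.1}$$

**PROOF:** Translate so that $c=0$. The domain becomes a ball $\Omega$ with $\frac34B\subset\Omega\subset(1+\gamma)B$. For $x\neq0$,
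$$(1-\gamma)|x|\le V(x)\le(1+\gamma)|x|,\qquad\langle\nabla V(x),x\rangle\ge(1-\gamma)|x|.\tag{3.2}$$

*Step 1: a function which is low along the cone.* The function
$$W_0(x)=\frac5\delta\operatorname{dist}(Px,C)-2|Px|-\langle x,e\rangle$$
is positively homogeneous and $(8/\delta)$-Lipschitz. Put $\sigma=r/10$. Let $\varphi$ be a smooth probability density supported in the ball of radius $\delta\sigma/8$, and set $W=W_0*\varphi-2\sigma$. Then
$$W_0-3\sigma\le W\le W_0-\sigma,\qquad W(x+se)=W(x)-s,\tag{3.3}$$
$$\langle\nabla W(x),x\rangle\ge W(x)+\sigma.\tag{3.4}$$
To obtain (3.4), integrate against $\varphi(h)$ the inequality
$$\langle\nabla W_0(x-h),x\rangle\ge W_0(x-h)-\sigma,$$
which follows almost everywhere from Euler's identity. By (3.4), $W(sx)/s$ is nondecreasing in $s>0$. Hence
$$W(sx)\le sW(x),\qquad0\le s\le1.\tag{3.5}$$

*Step 2: a smoothed minimum.* Since $W(0)\le-\sigma$, there is an $\varepsilon\in(0,1)$ such that $W-V\le-\sigma/2$ on $\varepsilon B$. Let $H$ bound the norms of the Hessians of $V$ and $W$ on $\{\varepsilon/2\le|x|\le2\}$. Now choose $\tau>0$ with
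$$\tau\le\sigma/2,\qquad80\tau\le\varepsilon,\qquad40H\tau\le3/10.$$
Let $\omega$ be the convolution of the absolute value with an even smooth probability density supported in $[-\tau,\tau]$. Put
$$m(p,q)=\tfrac12\big(p+q-\omega(p-q)\big).$$
This function is smooth and concave. Its partial derivatives are nonnegative and have sum $1$. It lies between $\min(p,q)-\tau$ and $\min(p,q)$, and equals $\min(p,q)$ when $|p-q|\ge\tau$.

Define $g=m(V,W)$. Since $g=W$ on $\varepsilon B$, the function $g$ is $C^\infty$. It is also $(8/\delta)$-Lipschitz.

*Step 3: descending segments.* We claim that for every $x\in\Omega$ there is a $z\in\frac34B$ with
$$g(x_\lambda)\le(1-\lambda)g(x)-\lambda/10,\qquad\forall\lambda\in[0,1].\tag{3.6}$$

If $W(x)\le V(x)-\tau$, take $z=e/2$. Then $g(x)=W(x)$, and (3.3) and (3.5) give
$$g(x_\lambda)\le W((1-\lambda)x)-\lambda/2\le(1-\lambda)g(x)-\lambda/2.$$

Suppose instead that $W(x)>V(x)-\tau$. Then $|x|>\varepsilon$ and
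$$V(x)-2\tau\le g(x)\le V(x).\tag{3.7}$$
Put $w=x/|x|$. Since $C$ is a Nikodym cone and $|Pw|\le1$, there is a unit vector $u$, orthogonal to $e$ and $w$, such that $P(\alpha w+\beta u)\in C$ whenever $|\alpha|\le|\beta|$. If $Pw=0$, any unit vector of $C$ will do. Consider the two candidates $z=(-w\pm u)/2$. For these,
$$x_\lambda=\alpha w+\beta u,\qquad\alpha=(1-\lambda)|x|-\lambda/2,\qquad\beta=\pm\lambda/2,$$
and always $\alpha\ge-|\beta|$.

If $\alpha\ge|\beta|$, then $|x_\lambda|\le\alpha+|\beta|/2=(1-\lambda)|x|-\lambda/4$. As $V-|\cdot|$ is $\gamma$-Lipschitz and vanishes at $0$,
$$V(x_\lambda)-(1-\lambda)V(x)\le-\lambda/4+\gamma\lambda(|z-x|+|x|)\le-\lambda/5.$$
If $|\alpha|\le|\beta|$, then $Px_\lambda\in C$, $|Px_\lambda|\ge|\beta|$ and $|\langle x_\lambda,e\rangle|\le|\beta|$. Hence $W(x_\lambda)\le-\lambda/2$. In both cases (3.7) yields
$$g(x_\lambda)\le(1-\lambda)V(x)-\lambda/5\le(1-\lambda)g(x)+2\tau-\lambda/5.$$
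This proves (3.6), for either sign, when $\lambda\ge20\tau$.

Small $\lambda$ determines the sign. By (3.4), we have $\langle\nabla W(x),x\rangle\ge V(x)$. Since $\nabla g$ is a convex combination of $\nabla V$ and $\nabla W$, (3.2) gives $\langle\nabla g(x),w\rangle\ge1-\gamma$. The mean of the two vectors $z-x$ is $-(|x|+1/2)w$. So one sign satisfies
$$\langle\nabla g(x),z-x\rangle\le-(1-\gamma)(|x|+1/2)\le-g(x)-2/5.$$
For $\lambda\le20\tau$, the segment from $x$ to $x_\lambda$ stays in the region where $H$ bounds the Hessians. By the concavity of $m$ and Taylor's formula for $V$ and $W$,
$$g(x_\lambda)\le g(x)+\lambda\langle\nabla g(x),z-x\rangle+2H\lambda^2\le(1-\lambda)g(x)-\lambda/10.$$
The claim follows.

*Step 4: truncation.* By mollifying $\max(s+1/20,0)$, choose a smooth, convex, nondecreasing, $1$-Lipschitz function $\psi$ which vanishes for $s\le-1/10$ and equals $s+1/20$ for $s\ge0$. Put $f=\psi(g)/2$.

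Then $f$ is $C^\infty$ and $(4/\delta)$-Lipschitz, and $0\le f\le1$ on $\Omega$. Inequality (3.6) and the properties of $\psi$ give (2.1). In particular $f(z)=0$, and $f$ is pre-invex by Lemma 2.1.

Finally, at a point satisfying (3.1),
$$W(x)\ge2|x|-3\sigma\ge1.7|x|>V(x)+\tau.$$
Thus $g=V>0$ near this point, and $f=f_0$ there. □

We apply the theorem as follows. Run a method on $f_0$, extending its rule arbitrarily if necessary. If all its queries satisfy (3.1), then it makes the same queries on $f$. None of them is a $1/40$-solution.

## 4. DETERMINISTIC METHODS

Against a deterministic method, the cone may be chosen after the queries are known.

**LEMMA 4.1.** *Let $d\ge4$ and $T(d-1)(4\delta)^{d-3}<2$. For any unit vectors $q_1,\dots,q_T\in\mathbb R^d$, there are a unit vector $e$ and a Nikodym cone $C\subset e^\perp$ with $\operatorname{dist}(Pq_i,C)\ge\delta$ for all $i$.*

**PROOF:** For $k\ge2$ and $s\le1$, the proportion of the unit sphere of $\mathbb R^k$ within distance $s$ of a line through the origin is
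$$\frac{\int_0^st^{k-2}(1-t^2)^{-1/2}\,dt}{\int_0^1t^{k-2}(1-t^2)^{-1/2}\,dt}\le s^{k-1}.\tag{4.1}$$
Choose $e$ uniformly and put $\ell_i=|Pq_i|=\operatorname{dist}(e,\mathbb Rq_i)$. By (4.1), the expectation of $\ell_i^{3-d}$ is at most $(d-1)/2$. We can therefore fix $e$ so that
$$\sum_i(4\delta/\ell_i)^{d-3}<1.\tag{4.2}$$
In particular, $\ell_i>4\delta$. Define
$$C=\{v\in e^\perp:\operatorname{dist}(Pq_i,\mathbb Rv)\ge\delta\text{ for all }i\}.$$

Fix a unit vector $y\in e^\perp$. Suppose that a unit vector $u\in\{e,y\}^\perp$ fails the requirement in Definition 2.4. Then $|Pq_i-\alpha y-\beta u|<\delta$ for some $i$ and some $|\alpha|\le|\beta|$. This forces $\sqrt2|\beta|>3\ell_i/4$, so $|\beta|>\ell_i/2$. Projecting onto $\{e,y\}^\perp$, we find that $u$ is within $2\delta/\ell_i$ of the line spanned by the projection of $q_i$. By (4.1) with $k=d-2$ and by (4.2), these exceptional vectors do not cover the sphere. Hence $C$ serves $y$. □

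**THEOREM 4.1.** *Let $d\ge4$, $L\ge16$ and $0<\theta\le1/40$. There is a constant $A(d,\theta)$ such that*
$$\frac2{d-1}\left(\frac L{16}\right)^{d-3}\le D_d(L,\theta)\le A(d,\theta)L^{d-1}.$$
*The lower bound holds for $C^\infty$ functions with known minimum value.*

**PROOF:** Suppose that a method makes $T<\frac2{d-1}(L/16)^{d-3}$ queries. By Lemma 2.2, there is an almost norm $V$ such that the queries $x_i$ made on $f_0$ satisfy $|x_i-c|>r$. Apply Lemma 4.1 to $q_i=(x_i-c)/|x_i-c|$ with $\delta=4/L$. All the queries then satisfy (3.1), so the method fails on the function of Theorem 3.1.

For the upper bound, normalise $\min_Bf=0$ and put $\delta=\theta/(2L)$. Query the origin and a $\delta$-net of each sphere about the origin of radius $s_j=(1-\theta/2)^j\ge\delta$, $j\ge0$. Summing a geometric series bounds the number of queries by $A(d,\theta)L^{d-1}$.

Let $z=z(0)$ be given by Lemma 2.1. If $|z|\le2\delta$, the origin is a $\theta$-solution. Otherwise, one of these radii satisfies $(1-\theta/2)|z|\le s_j\le|z|$. Then $f(s_jz/|z|)\le\theta/2$ by (2.1), and a nearby point of the net is a $\theta$-solution. □

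## 5. RANDOMISED METHODS

Against a randomised method, we rotate a small Nikodym cone at random. We begin with four propositions.

**PROPOSITION 5.1.** *For $d\ge4$, $L\ge4$ and $0<\theta\le1/40$,*
$$R_d(L,\theta)\ge\frac1{3d\,\mu_{d-1}(4/L)}.$$
*This holds for $C^\infty$ functions with known minimum value.*

**PROOF:** Put $\delta=4/L$. Let $C\subset e^\perp$ be a Nikodym cone for which the volume ratio in Definition 2.4 equals $\mu$. The set
$$\{x\in B:\operatorname{dist}(Px,C)<\delta|x|\}$$
lies in a cylinder of height $2$ and volume $2\mu\operatorname{vol}B^{d-1}$. Since $B$ contains a double cone of volume $(2/d)\operatorname{vol}B^{d-1}$, the directions in this set have normalised measure at most $d\mu$.

Given a method with $T$ queries, choose $V$ as in Lemma 2.2, and independently apply a uniform random rotation to $(e,C)$. The queries made on $f_0$ do not depend on the rotation. The probability that one of them violates (3.1) is therefore at most $1/8+Td\mu$.

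If $T\le1/(3d\mu)$, this is less than $1/2$. For some fixed $V$ and rotation, the method then fails on the function of Theorem 3.1 with probability greater than $1/2$. Take the infimum over $C$. □

**PROPOSITION 5.2.** *There is an absolute constant $A$ such that, for $n\ge3$ and $0<\delta\le1/4$,*
$$\mu_n(\delta)\le\big(A/\log(1/\delta)\big)^{n-2}.$$

**PROOF:** Put $N=\lfloor\log_4(1/\delta)\rfloor$ and $s_j=\min(j/N,1)$. Define linear forms
$$b_j(\alpha,\beta)=(1-s_j)(\alpha-2\beta)+2s_j(\alpha+2\beta).$$
Let $\mathcal L$ consist of all forms $\sum_{j\ge1}\pm2^{-j}b_j$. Each has norm less than $5$. We need two properties.

(i) *If $\alpha>0$ and $|\beta|\le\alpha/6$, the values of the forms in $\mathcal L$ at $(\alpha,\beta)$ cover $[-2\alpha/3,2\alpha/3]$.*

Indeed, the numbers $b_j$ are then nondecreasing and at least $2\alpha/3$. So each term $2^{-j}b_j$ is at most the sum of the later terms. Choosing each sign to agree with that of the current remainder represents every number of modulus at most $\sum2^{-j}b_j$.

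(ii) *If $|\alpha|\le2|\beta|$ and $\alpha^2+\beta^2\le1$, these values are covered by at most $43/(N\delta)$ intervals of length $\delta$.*

Here the affine function $s\mapsto(1-s)(\alpha-2\beta)+2s(\alpha+2\beta)$ vanishes at some $s_*\in[0,1]$, and its slope has modulus less than $7$. Put $k=\lceil Ns_*\rceil$. Then
$$\sum_{j>k}2^{-j}|b_j|\le\frac7N\sum_{j>k}2^{-j}(j-k+1)=\frac{21}N2^{-k}.$$
The values therefore lie in $2^k$ intervals of length $42\cdot2^{-k}/N$. Since $2^k\le2^N\le1/(N\delta)$, (ii) follows.

Put $m=n-2$. Let $C^0$ be the cone of all points $(\alpha,\beta,S(\alpha,\beta))$ with
$$|\alpha|\le2|\beta|,\qquad S=\frac{(l_1,\dots,l_m)}{50\sqrt m},\qquad l_1,\dots,l_m\in\mathcal L.$$
Each such $S$ has norm at most $1/10$. Take a $\delta$-net, with at most $9\delta^{-2}$ points, of the set of pairs $(\alpha,\beta)$ in (ii). Applying (ii) in each coordinate, we cover $C^0\cap B^n$ by at most $9\delta^{-2}(43/(N\delta))^m$ balls of radius $2\delta$. Hence
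$$\operatorname{vol}\big((C^0)_\delta\cap B^n\big)\le81(129/N)^m\operatorname{vol}B^n.\tag{5.1}$$

By (i) and Lemma 2.3, $C^0$ serves every point of the box
$$Q=[\tfrac14,\tfrac12]\times[-\tfrac1{24},\tfrac1{24}]\times\Big[-\frac1{300\sqrt m},\frac1{300\sqrt m}\Big]^m\subset B^n.$$
Let $U$ be the radial projection of the concentric box of half the size. Since $\operatorname{vol}B^n\le(2\pi\mathrm e/n)^{n/2}$, the normalised measure of $U$ is at least $a^n$, with $a>0$ absolute. Every unit vector within $1/(600\sqrt m)$ of $U$ is a multiple of a point of $Q$.

By Lemma 2.4, at most $A_1^n$ rotated copies of $C^0$ form a Nikodym cone, with $A_1$ absolute. The result follows from (5.1) and $n\le3m$. □

In the next two propositions, $\lesssim$ allows constants depending only on the dimension and on $\rho$ and $\theta$.

**PROPOSITION 5.3.** *For $k\ge2$, $\rho\ge1$ and $0<\delta\le1/4$,*
$$\mu_{k+1}(\delta)\lesssim\log(1/\delta)\,\nu_k(\delta,\rho).$$

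**PROOF:** Put $h=1/(30\sqrt k)$. We may assume $\delta\le h/2$, since $\nu_k$ is bounded below otherwise. Let $E$ be a $\rho$-Nikodym set.

For each $x\in B^k$, the associated unit segment has extent at least $30h$ in some coordinate $t$. Choose $t_0,t_1\in h\mathbb Z$ such that
$$|t(x)-t_0|\le h/2,\qquad|t_1-t_0|\ge4h,$$
and such that the segment contains the part of its line where $|t-t_1|\le5h$. There are boundedly many choices. So one choice of $(t,t_0,t_1)$ works on a set $X$ of outer measure $\gtrsim1$.

Write points of $\mathbb R^k$ as $(t,\xi)$. After translating the lines by less than $\delta$, every point of $X_\delta$ satisfies $|t-t_0|\le h$ and lies on a line of bounded slope whose part with $|t-t_1|\le4h$ is in $E_\delta$.

Define a linear isomorphism of $\mathbb R^{k+1}$ by
$$J(s,t,\xi)=(\alpha,\beta,\kappa\xi),\qquad\alpha=\frac{t-t_1s}h,\qquad\beta=\frac{t-t_0s}{t_1-t_0}.$$
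For a small constant $\kappa>0$ and each of the above lines $l$, the span of $J(\{1\}\times l)$ is the graph of a linear map of norm at most $1/10$. Let $C^0$ be the cone generated by $J(\{1\}\times E_\delta)$.

If $|\alpha|\le2|\beta|$, then
$$|t-t_1s|\le\tfrac12|t-t_1s|+2h|s|,$$
so $|t-t_1s|\le4h|s|$. This part of each graph thus lies in $C^0$. On the other hand, $s=1$ and $|t-t_0|\le h$ give $|\beta|\le1/4$ and $|\alpha|\ge3$. By Lemma 2.3, $C^0$ serves $J(1,x)$ for all $x\in X_\delta$.

The map $x\mapsto J(1,x)/|J(1,x)|$ is a diffeomorphism onto an open hemisphere, bi-Lipschitz on bounded sets. Apply Lemma 2.4 to the image of $X_{\delta/2}$, with radius comparable to $\delta$. It gives a Nikodym cone made of $\lesssim\log(1/\delta)$ copies of $C^0$.

Finally, $E_\delta$ is covered by $\lesssim\delta^{-k}\operatorname{vol}E_\delta$ balls of radius $\delta$. So $C^0\cap B^{k+1}$ is covered by $\lesssim\delta^{-k-1}\operatorname{vol}E_\delta$ such balls, and its $\delta$-neighbourhood has volume $\lesssim\operatorname{vol}E_\delta$. □

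The converse estimate uses the classical device of random translations.

**PROPOSITION 5.4.** *Let $d\ge2$, $L\ge16$, $0<\theta<1$ and $\rho\ge5/\theta$. The set $G$ of $\theta$-solutions of any $f\in\mathcal F_d(L)$ satisfies*
$$\operatorname{vol}G\gtrsim\nu_d(1/L,\rho)/\log^2L.$$

**PROOF:** Normalise $\min_Bf=0$, and put $\delta=\theta/(2L)$ and $E=\{x\in B:f(x)\le\theta/2\}$. Then $E_\delta\cap B\subset G$. A maximal $\delta$-separated subset of $E$ shows that
$$\operatorname{vol}E_{3\delta}\lesssim\operatorname{vol}G.\tag{5.2}$$
By (2.1), the last $\theta/2$ fraction of each segment $[x,z(x)]$ lies in $E$.

We may assume $\operatorname{vol}G\le\frac12\operatorname{vol}B$. Points with $|z(x)-x|<\delta$ belong to $G$. Hence, for some $s\in[\delta,2]$, the set
$$X=\{x\in B:s\le|z(x)-x|<2s\}$$
has outer measure $\gtrsim1/\log L$. Put $\ell=\theta s/2\le\theta$.

Let $w_1,\dots,w_M$ be independent and uniform in $2B$. A fixed point of $\ell B$ lies in $X_\delta-w_i$ with probability $\gtrsim1/\log L$. For a suitable $M\lesssim\log^2L$, these translates therefore cover a $\delta$-net of $\ell B$ with probability at least $3/4$.

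When they do, every point of $\ell B$ lies on a line containing a segment of length $\ell$ in
$$E'=\rho\ell B\cap\bigcup_i(E_{2\delta}-w_i).$$
Indeed, a translate of one of the original segments will do. It lies within $2s=4\ell/\theta$ of the point, and $1+4/\theta\le\rho$. Thus $E'/\ell$ is a $\rho$-Nikodym set.

As $\delta\lesssim\ell$, Fubini's theorem bounds the expectation of $\operatorname{vol}(E')_\delta$ by a constant times $M\ell^d\operatorname{vol}E_{3\delta}$. By Markov's inequality, some choice of the $w_i$ gives both the covering and a volume bound of this order. Since $\delta/\ell\ge1/(2L)$,
$$\nu_d(1/(2L),\rho)\le\ell^{-d}\operatorname{vol}(E')_\delta\lesssim M\operatorname{vol}E_{3\delta}.$$
Now use (5.2). □

We can now state the main results of this section.

**THEOREM 5.1.** *There is an absolute constant $a>0$ such that, for all $d\ge4$, $L\ge16$ and $0<\theta\le1/40$,*
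$$R_d(L,\theta)\ge(a\log L)^{d-3}.$$
*This holds for $C^\infty$ functions with known minimum value.*

**PROOF:** Combine Propositions 5.1 and 5.2, using $3d\le12^{d-3}$ and $\log(L/4)\ge\frac12\log L$. □

In particular, the cost is exponential in $d$ for a sufficiently large absolute value of $L$, and it is unbounded in $L$ already for $d=4$.

**THEOREM 5.2.** *Let $d\ge4$, $0<\theta\le1/40$ and $\rho\ge5/\theta$. There are constants $a,A>0$, depending only on $d$, $\theta$ and $\rho$, such that for all $L\ge16$,*
$$\frac a{\nu_{d-2}(1/L,\rho)\,\log L}\le R_d(L,\theta)\le\frac{A\log^2L}{\nu_d(1/L,\rho)}.$$
*The lower bound holds for every $\rho\ge1$ and for $C^\infty$ functions. The upper bound holds for all $d\ge2$ and $0<\theta<1$, and is achieved by uniform random sampling.*

**PROOF:** The lower bound follows from Propositions 5.1 and 5.3 with $k=d-2$. For the upper bound, at least $\operatorname{vol}B/\operatorname{vol}G$ independent uniform points include a point of $G$ with probability at least $1-1/\mathrm e$. Apply Proposition 5.4. □

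The two bounds give an equivalence.

**COROLLARY 5.1.** *Fix $0<\theta\le1/40$. The following statements are equivalent:*

1. *$R_d(L,\theta)=L^{o(1)}$ as $L\to\infty$, for every $d\ge2$;*
2. *the same holds when the class is restricted to $C^\infty$ functions;*
3. *the Nikodym conjecture of Definition 2.3 holds in $\mathbb R^k$ for every $k\ge2$.*

We also obtain an unconditional separation of the two kinds of method.

**COROLLARY 5.2.** *For fixed $d\ge6$ and $0<\theta\le1/40$, we have $R_d(L,\theta)=O(L^{(d-1)/2}\log^2L)$, and hence $R_d(L,\theta)/D_d(L,\theta)\to0$ as $L\to\infty$.*

**PROOF:** We recall the standard counting estimate for Nikodym sets. Let $\delta$ be small, and let $Z$ be a maximal $\delta$-separated subset of a $\rho$-Nikodym set $E$. For each $x\in B$, the associated line passes within $\delta$ of both members of $\gtrsim\delta^{-2}$ pairs of points of $Z$ at distance at least $1/4$ from each other. A given pair occurs only for $x$ in a tube of volume $\lesssim\delta^{d-1}$.

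Thus $\delta^{-2}\lesssim(\#Z)^2\delta^{d-1}$, which gives $\nu_d(\delta,\rho)\gtrsim\delta^{(d-1)/2}$. Apply Theorems 5.2 and 4.1, noting that $(d-1)/2<d-3$. □

We have not closed the gap of two dimensions in Theorems 4.1 and 5.2, and our lower bounds say nothing for $d\le3$.

## 6. VECTOR MINIMA

Let $Y\ne\{0\}$ be a separated locally convex space, ordered by a closed pointed convex cone $K$ with dual cone $K^+$, and fix $k_0\in\operatorname{int}K$. As in [3], $F(B,x)$ denotes the cone of feasible directions to $B$ at $x$. For a function $\Phi:\mathbb R^d\to Y$, the optimality conditions of that paper have the form
$$\partial^\circ(k^*\Phi)(x)\cap F(B,x)^+\ne\emptyset.$$
The next theorem shows that our lower bounds apply to approximate versions of this condition, and to all five solution concepts in [3, Definition 2.1].

**THEOREM 6.1.** *Let $f$ be given by Theorem 3.1 and put $\Phi=fk_0$. Then $\Phi$ is $K$-pre-invex on $B$, and every $k^*\Phi$ is $C^\infty$. Its weak minima, minima, strong minima, and Borwein and Benson proper minima on $B$ all coincide with the zeros of $f$ in $B$. If $x\in B$ and $f(x)>1/40$, then*
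$$\Phi(x)-\Phi(z)-k_0/40\in\operatorname{int}K\quad\text{for some }z\in B,\tag{6.1}$$
*and*
$$\operatorname{dist}\big(\nabla(k^*\Phi)(x),F(B,x)^+\big)>1/80\quad\text{for all }k^*\in K^+\text{ with }k^*(k_0)=1.\tag{6.2}$$
*Consequently, the lower bounds of Theorems 4.1, 5.1 and 5.2 apply to finding a point at which (6.1) or (6.2) fails.*

**PROOF:** Multiplying the pre-invexity inequality for $f$ by $k_0$ gives $K$-pre-invexity, and $k^*\Phi=k^*(k_0)f$.

If $f(x)=0$, then $\Phi(B)+K-\Phi(x)=K$. Since $K$ is closed and pointed, $x$ is a minimum in all five senses. If $f(x)>0$, then $\Phi(x)-\Phi(z(x))=f(x)k_0\in\operatorname{int}K$, so $x$ is a minimum in none of them. The same identity proves (6.1).

Differentiating (2.1) at $\lambda=0$ gives $\langle\nabla f(x),z-x\rangle\le-f(x)$. For $x^*\in F(B,x)^+$ we have $\langle x^*,z-x\rangle\ge0$. Hence
$$f(x)\le\langle x^*-\nabla f(x),z-x\rangle\le2|x^*-\nabla f(x)|,$$
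which proves (6.2). Finally, the germs of $\Phi$ and $f$ determine one another, so a method for the vector problem is also a method for $f$. □
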